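# Limit Distributions of the String-Averaging Algorithm with a Countable Family of Operators and Random Errors in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

We consider the string-averaging algorithm for a countable family of quasi-nonexpansive operators in a separable Hilbert space, under Zaslavski's assumptions on the operators and weights, with a compact common fixed point set $F$. The steps are perturbed by bounded, centered, independent and identically distributed errors. We ask how the iterates are distributed along $F$ in the long run as the size of the errors tends to zero. If the errors are parallel to $F$ and nondegenerate along it, the limit depends only on $F$ and their covariance. For isotropic errors in $\mathbb R^d$ and $\dim F=d$, it is uniform. For isotropic errors and $0<\dim F<d$, we determine all possible limits of the time-averaged distributions. All of them are produced by projections on one countable family of half-spaces, with strings depending on the current iterate.

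*Keywords:* Common fixed point, Fejér monotonicity, limit distribution, random error, string-averaging.

*2020 Mathematics Subject Classification:* 47H09, 47J26, 60F05, 90C25.

## 1. Introduction

Many feasibility problems are solved by iterating operators, each of which enforces one constraint. The operators may be composed, as in sequential methods, or averaged, as in Cimmino's method. The string-averaging method of Y. Censor, T. Elfving and G. T. Herman [3] does both. T. Y. Kong, H. Pajoohesh and G. T. Herman [10] analyzed it for countably many convex sets in $\mathbb R^d$, and A. J. Zaslavski [15] for countably many quasi-nonexpansive operators in a normed space.

One of the theorems of [15] says that, when the solution set $F$ is bounded, small persistent errors leave the iterates in a small neighborhood of $F$. The iterates may keep moving along $F$ forever. Which solutions do they visit, and how often? Can this be influenced by the choice of operators, strings and weights?

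We study these questions in a Hilbert space, under the assumptions of that theorem, for bounded, centered, independent and identically distributed errors whose size tends to zero.

If the errors are parallel to $F$ and nondegenerate along it, no influence is possible. Two algorithms with the same solution set and the same errors eventually produce nearly the same iterates in mean square, even if they have no operator in common. This includes infinite-dimensional compact sets $F$, which have no interior. For isotropic errors and a convex body $F\subset\mathbb R^d$, the limiting distribution is uniform.

For isotropic errors in $\mathbb R^d$ and $0<\dim F<d$, the algorithm can convert errors orthogonal to $F$ into motion along $F$. We characterize the time-averaged distributions that can result, allowing the strings to depend on the iterates. For example, on a unit segment they are exactly the probability densities $\sigma$ for which
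$$\sigma(s)/s^{d-1}\ \text{ is nonincreasing},\qquad \sigma(s)/(1-s)^{d-1}\ \text{ is nondecreasing}\qquad(0<s<1).\tag{1}$$

## 2. Preliminaries

Throughout, $X$ is a real separable Hilbert space. We write $B(x,r)$ for a closed ball, $\rho(x,C)$ for the distance to $C$, and $\Pi_C$ for the projection on a closed convex set $C$. For a random vector, $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. The quadratic Wasserstein distance is denoted by $W$.

Our hypotheses are those of [15, Theorem 4.1]. The maps $P_i:X\to X$, $i\ge1$, are continuous, and $\|P_i(x)-z\|\le\|x-z\|$ whenever $z\in\operatorname{Fix}(P_i)$. They also have the following property.

**(A)** Given $M,\gamma>0$, there is $\eta>0$, independent of $i$, such that $\|P_i(x)-z\|\le\|x-z\|-\eta$ whenever $x,z\in B(0,M)$, $P_i(z)=z$ and $\|P_i(x)-x\|\ge\gamma$.

The closure of the range of at least one $P_i$ is boundedly compact, and $F=\bigcap_i\operatorname{Fix}(P_i)$ is nonempty and bounded. Hence $F$ is compact and convex. Projections on closed convex sets in $\mathbb R^d$ with a nonempty bounded intersection satisfy all these hypotheses. Fix $M>1$ with $F\subset B(0,M-1)$, and put
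$$V=\overline{\operatorname{span}}(F-F),\qquad D=1+\operatorname{diam}F.$$

A *string* is a finite sequence $t=(t_1,\dots,t_l)$ of natural numbers, and $P[t]=P_{t_l}\cdots P_{t_1}$. For a finitely supported probability vector $w$ on the set of strings, put $P_w=\sum_tw(t)P[t]$. We fix numbers $a_p>0$ and natural numbers $k_p,s_p$, and consider weights satisfying
$$\sum\{w_k(t):p\text{ is among the first }s_p\text{ entries of }t\}\ge a_p\qquad(p\ge1,\ k\ge k_p).\tag{2}$$

**Proposition 2.1** ([15, Theorem 4.1]). *For every $\epsilon\in(0,1)$ there are $\delta_*>0$ and $k_*$ with the following property. If (2) holds, $\|x_0\|\le M$ and $\|x_{k+1}-P_{w_k}(x_k)\|\le\delta_*$ for all $k$, then $\rho(x_k,F)\le\epsilon$ for $k\ge k_*$.*

Let $(\mathcal F_k)$ be a filtration. Let $\xi_1,\xi_2,\dots$ be identically distributed random vectors, with $\xi_k$ measurable for $\mathcal F_k$ and independent of $\mathcal F_{k-1}$. We assume that $\mathbb E\xi_k=0$ and $\|\xi_k\|\le R$. Their covariance operator is $Q$, and $q=\operatorname{tr}Q\le R^2$. For $\delta>0$ the algorithm is as follows.

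*Initialization:* take an $\mathcal F_0$-measurable $x_0\in B(0,M)$.

*Iterative step:* take $\mathcal F_k$-measurable weights $w_k$ subject to (2), and put
$$y_k=P_{w_k}(x_k),\qquad x_{k+1}=y_k+\delta\xi_{k+1}.$$

The operators, the constants $M,a_p,k_p,s_p$ and the law of $\xi_1$ form a *system*, and $(x_k)$ is a *$\delta$-trajectory* of it. We have
$$\|y_k-z\|\le\|x_k-z\|\ \ (z\in F),\qquad \rho(y_k,F)\le\rho(x_k,F),\qquad\|y_k-x_k\|\le2\rho(x_k,F).\tag{3}$$
A *limit distribution* of a system is a weak limit of measures
$$\frac1{N_j}\sum_{k<N_j}\operatorname{law}(x_k^{(j)}),$$
where $(x_k^{(j)})$ is a $\delta_j$-trajectory, $\delta_j\to0$ and $N_j\delta_j^2\to\infty$.

Call an adapted sequence $(y_k)$ a *Fejér chain* if $\rho(y_0,F)\le1$ and
$$\lambda_k(z):=\|y_{k-1}+\delta\xi_k-z\|^2-\|y_k-z\|^2\ge0\qquad(z\in F,\ k\ge1).$$
Telescoping gives $\sum_{k=1}^N\mathbb E\lambda_k(z)\le D^2+N\delta^2q$. Also $\lambda_k(z)-\lambda_k(z')=2\langle y_k-y_{k-1}-\delta\xi_k,z-z'\rangle$. Therefore
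$$\sum_{k=1}^N\mathbb E|\langle y_k-y_{k-1}-\delta\xi_k,z-z'\rangle|\le D^2+N\delta^2q\qquad(z,z'\in F).\tag{4}$$
This is a discrete form of the usual local time estimate [2, Lemma 2].

In the next lemma each chain serves as a test point for the other, an idea taken from Bénilan's uniqueness proof for integral solutions [1].

**Lemma 2.2.** *Suppose that $\xi_1\in V$ almost surely, and let $T,\omega>0$. There is $h_0\in(0,1]$, depending only on $T,\omega,F,Q,R$, with the following property. Let $\ell,L$ be natural numbers with $h:=\ell\delta^2\le h_0$ and $Lh\le T$. If two Fejér chains with the same errors lie within $h^2$ of $F$ at the times $0,\ell,\dots,L\ell$, then*
$$\mathbb E\|y_{L\ell}-y'_{L\ell}\|^2\le\mathbb E\|y_0-y_0'\|^2+\omega.$$

**Proof.** Put $Y_j=y_{j\ell}$ and, for $0\le j<L$,
$$S_j=\delta\sum_{k=j\ell+1}^{(j+1)\ell}\xi_k,\qquad A_j=Y_{j+1}-Y_j-S_j.$$
Define $Y_j',A_j'$ similarly. By independence, $\mathbb E\|S_j\|^2=hq$ and $\mathbb E\|S_j\|^4\le3R^4h^2$. For every $\mathcal F_{j\ell}$-measurable $Z\in F$, the inequalities $\lambda_k(Z)\ge0$ give
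$$\mathbb E\|Y_{j+1}-Z\|^2\le\mathbb E\|Y_j-Z\|^2+hq.\tag{5}$$

We first show that $\sum_j\mathbb E\|A_j\|^2$ is small. Taking $Z=\Pi_F(Y_j)$ in (5) yields $\|S_j+A_j\|_2\le\sqrt{hq}+2h^2$. After squaring,
$$\mathbb E\|A_j\|^2\le2\mathbb E|\langle A_j,S_j\rangle|+4(R+1)h^2.\tag{6}$$
Let $\pi$ be the orthogonal projection on a finite-dimensional subspace $U$ of $\operatorname{span}(F-F)$, and let $\theta=\mathbb E\|\xi_1-\pi\xi_1\|^2$. By (4), $\sum_j\mathbb E\|\pi A_j\|\le c_U$, where $c_U$ depends only on $U,F,T,q$.

Set $\hat S_j=\pi S_j$ if $\|S_j\|\le h^{1/4}$, and $\hat S_j=0$ otherwise. Then
$$\mathbb E\|S_j-\hat S_j\|^2\le h(\theta+3R^4h^{1/2}),$$
$$2|\langle A_j,S_j\rangle|\le2h^{1/4}\|\pi A_j\|+\tfrac12\|A_j\|^2+2\|S_j-\hat S_j\|^2.$$
Substituting in (6) and summing, we obtain
$$\sum_j\mathbb E\|A_j\|^2\le\gamma:=4c_Uh^{1/4}+4T(\theta+3R^4h^{1/2})+8(R+1)Th.\tag{7}$$
The same bound holds for $A_j'$.

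Now take $Z=\Pi_F(Y_j')$ in (5). Since $\mathbb E\langle Y_j-Z,S_j\rangle=0$,
$$2\mathbb E\langle Y_j-Z,A_j\rangle\le hq-\mathbb E\|S_j+A_j\|^2\le2\sqrt{hq}\,\|A_j\|_2.$$
Hence $\mathbb E\langle Y_j-Y_j',A_j\rangle\le(R+1)\sqrt h\,\|A_j\|_2$, and likewise with the chains interchanged. We expand the square of $Y_{j+1}-Y'_{j+1}=Y_j-Y_j'+A_j-A_j'$ and sum. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\|Y_L-Y_L'\|^2\le\mathbb E\|Y_0-Y_0'\|^2+4(R+1)\sqrt{T\gamma}+4\gamma.$$
Because $\xi_1\in V$, the choice of $U$ makes $\theta$ arbitrarily small. The subsequent choice of $h_0$ does the same for $\gamma$. □

For $u\in F$ and $v=(v_1,\dots,v_L)\in X^L$, define $\Phi(u;v)=u_L$, where $u_0=u$ and $u_j=\Pi_F(u_{j-1}+v_j)$. This map is nonexpansive in each variable.

**Lemma 2.3.** *Suppose that $\overline{Q(X)}=V$, and let $\omega>0$. There are $T_0,h_1>0$ such that, if $h\le h_1$, $Lh\ge T_0$ and $\Gamma=(\Gamma_1,\dots,\Gamma_L)$ has independent $N(0,hQ)$ components, then*
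$$\mathbb E\|\Phi(u;\Gamma)-\Phi(u';\Gamma)\|^2\le\omega\qquad(u,u'\in F).$$

**Proof.** Put $\alpha=\omega/48$. Fix $z_0\in F$ and a point $z_*\in F$ farthest from it. Then $2\langle z-z_*,z_*-z_0\rangle\le-\|z-z_*\|^2$ on $F$. Approximating $z_*-z_0$ by a vector $Qv$, we get
$$2\langle z-z_*,Qv\rangle\le\alpha-\|z-z_*\|^2\qquad(z\in F).$$
Choose $\beta\ge1$ with $e^{-\beta}D^2+q/\beta\le\alpha$. Then choose $h_1$ with $\beta h_1\le1$ and $\beta h_1\|Qv\|^2\le\alpha$.

Let $L_0=\lceil1/h\rceil$, so that $1\le L_0h\le2$. Consider the probability measure $\tilde{\mathbb P}$ with density
$$\exp\Big(\beta\sum_{j\le L_0}\langle v,\Gamma_j\rangle-\tfrac12\beta^2L_0h\langle Qv,v\rangle\Big).$$
Under it, $\Gamma_1,\dots,\Gamma_{L_0}$ are independent with law $N(\beta hQv,hQ)$. Thus
$$\tilde{\mathbb E}\|u_j-z_*\|^2\le(1-\beta h)\tilde{\mathbb E}\|u_{j-1}-z_*\|^2+\beta h(2\alpha+q/\beta),$$
and so $\tilde{\mathbb E}\|u_{L_0}-z_*\|^2\le3\alpha$. The same holds starting from $u'$.

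The event $\|u_{L_0}-u'_{L_0}\|^2\le24\alpha$ therefore has $\tilde{\mathbb P}$-probability at least $1/2$. By the Cauchy–Schwarz inequality, its original probability is at least $p_0=\frac14\exp(-2\beta^2\langle Qv,v\rangle)$, which does not depend on $h,u,u'$.

The distance $\|u_j-u_j'\|$ never increases. Applying the preceding estimate to $i$ successive groups of $L_0$ steps gives
$$\mathbb E\|u_L-u_L'\|^2\le24\alpha+(1-p_0)^iD^2\qquad(Lh\ge2i).$$
Take $T_0=2i$ with $i$ large. □

Sections 4–6 concern the following case.

**(E)** $X=\mathbb R^d$, $Q=I$, and $F$ is a compact convex set of dimension $n$, where $0<n<d$.

Here we put $m=d-n$ and translate $F$ so that $B(0,r)\cap V\subset F\subset V$ for some $r>0$. We write $x=\bar x+x^\perp$ with $\bar x\in V$ and $x^\perp\in V^\perp$.

Let $\mathcal L(F)$ be the set of probability measures $\mu$ on $F$ for which there is a finite $V$-valued Borel measure $J$ on $F$ satisfying
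$$\int\Delta f\,d\mu+\int\langle\nabla f,dJ\rangle=0\qquad(f\in C^\infty(V)),\tag{8}$$
$$\langle x-z,dJ(x)\rangle\le m\,d\mu(x)\qquad(z\in F).\tag{9}$$
Equation (8) expresses stationarity under a drift, as in the linear programming approach to ergodic control [13]. It extends to $f\in C^2(V)$ by approximation. Inequality (9), an inequality between measures, bounds the drift in terms of the codimension of $F$. It remains valid when $z\in F$ is a Borel function of $x$: take densities with respect to $\mu+|J|$ and use a countable dense subset of $F$.

The closest earlier results concern the single operator $\Pi_F$. For a convex body in $\mathbb R^d$ and standard Gaussian errors, its iterates approximate Tanaka's reflected Brownian motion [14] and sample $F$ almost uniformly [2]. Equations with a given maximal monotone restoring term, without an interior point assumption, are treated in [6, 12], and diffusions driven by a metric projection in [5]. Invariant measures of noisy fixed point iterations at a fixed noise level are studied in [8]. For smooth dynamics with a manifold of equilibria, the drift created by transversal noise was identified by Katzenberger [9].

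Our iterations need not be nonexpansive, smooth or Markovian, and they need not evaluate $\Pi_F$. To our knowledge, both the independence of the limit from the algorithm and the description of all attainable limits are new. Unlike [2], we obtain no rate in $\delta$.

Theorem 3.1 establishes the independence. Theorems 4.1 and 5.1 together show that, in case (E), $\mathcal L(F)$ is exactly the set of limit distributions of systems with solution set $F$. Theorem 6.1 gives explicit consequences and an example with weights prescribed in advance.

## 3. The first result

**Theorem 3.1.** *Suppose that $\overline{Q(X)}=V$. There is a probability measure $\mu_{F,Q}$ on $F$, depending only on $F$ and $Q$, with the following properties.*

*(a) For every system with these $F,Q$ and every $\epsilon>0$, there are $\delta_0,T_*>0$ such that all $\delta$-trajectories with $\delta\le\delta_0$ satisfy*
$$W(\operatorname{law}(x_k),\mu_{F,Q})\le\epsilon\qquad(k\ge T_*\delta^{-2}).$$
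*In particular, $\mu_{F,Q}$ is the only limit distribution.*

*(b) Given two such systems, $\delta_0,T_*$ can be chosen so that, for $\delta\le\delta_0$, their $\delta$-trajectories with the same errors satisfy $\|x_k-x_k'\|_2\le\epsilon$ for $k\ge T_*\delta^{-2}$.*

*(c) If $X=\mathbb R^d$, $Q=I$ and $F$ has interior points, then $\mu_{F,Q}$ is the uniform distribution on $F$.*

The hypothesis holds, for example, whenever $Q$ is injective and $F$ lies in no closed hyperplane.

**Proof.** Since $\ker Q=V^\perp$, we have $\xi_1\in V$ almost surely. Fix $z_0\in F$ and $\epsilon\in(0,1)$. Let $T_0,h_1$ be given by Lemma 2.3 for $\omega=\epsilon^2$. Take any $T\ge T_0$, and let $h_0$ be given by Lemma 2.2 for $T$ and the same $\omega$. Take any $L$ with $T/L\le\min\{h_0,h_1\}$. Denote by $\nu_{T,L}$ the law of $\Phi(z_0;\Gamma)$, where $\Gamma$ has $L$ independent $N(0,(T/L)Q)$ components.

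Put $\ell=\lfloor T/(L\delta^2)\rfloor$ and $h=\ell\delta^2$. Then $h\le T/L$, and $h\to T/L$ as $\delta\to0$. By Proposition 2.1, for all small $\delta$ every $\delta$-trajectory satisfies
$$\rho(x_i,F)\le\min\{\epsilon,h^2\}\qquad(i\ge\delta^{-2}).\tag{10}$$

Let $k\ge(T+1)\delta^{-2}$ and $k_0=k-L\ell\ge\delta^{-2}$. Split the integers in $(k_0,k]$ into $L$ consecutive blocks of length $\ell$. Let $S\in X^L$ consist of the sums of $\delta\xi_i$ over these blocks.

From time $k_0$ on, $(y_i)$ is a Fejér chain by (3) and (10). A second Fejér chain starts at $\Pi_F(y_{k_0})$, adds the same errors, and projects on $F$ at the end of each block. Lemma 2.2 gives
$$\mathbb E\|y_k-\Phi(\Pi_F(y_{k_0});S)\|^2\le2\epsilon^2.\tag{11}$$

The vector $S$ is independent of $\mathcal F_{k_0}$, and its law does not depend on $k$. By the central limit theorem in Hilbert space, $S$ converges in law to $\Gamma$ as $\delta\to0$. The functions $\|\Phi(u;\cdot)-\Phi(z_0;\cdot)\|^2$, $u\in F$, are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $u$. Hence, for all small $\delta$, Lemma 2.3 and the compactness of $F$ give
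$$\sup_{u\in F}\mathbb E\|\Phi(u;S)-\Phi(z_0;S)\|^2\le2\epsilon^2,\qquad W(\operatorname{law}(\Phi(z_0;S)),\nu_{T,L})\le\epsilon.$$
Together with (3), (10) and (11), this yields
$$\|x_k-\Phi(z_0;S)\|_2\le5\epsilon,\qquad W(\operatorname{law}(x_k),\nu_{T,L})\le6\epsilon.\tag{12}$$

For two systems with the same $F,Q$ we may use the same $T,L$. Since $\Phi(z_0;S)$ is a function of the errors alone, the first inequality proves (b).

The second inequality shows that every sequence $\operatorname{law}(x^{(j)}_{N_j})$ with $\delta_j\to0$ and $N_j\delta_j^2\to\infty$ is Cauchy for the complete metric $W$. This remains true when sequences from two systems are interlaced. All these sequences therefore have one limit $\mu_{F,Q}$, which is concentrated on $F$. Passing to the limit in (12) gives
$$W(\mu_{F,Q},\nu_{T,L})\le6\epsilon.\tag{13}$$
As $\epsilon$ is arbitrary, (12) and (13) prove (a).

In case (c), take $z_0$ in the interior of $F$. By [2, Propositions 1 and 2], $\nu_{T,L}$ converges as $L\to\infty$ to the law at time $T$ of reflected Brownian motion in $F$, and this law tends to the uniform distribution as $T\to\infty$. Now (c) follows from (13). □

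## 4. The second result

**Theorem 4.1.** *In case (E), every limit distribution of every system with solution set $F$ belongs to $\mathcal L(F)$.*

**Proof.** Let $\mu$ be a limit distribution along $(\delta_j,N_j)$. By Proposition 2.1 and a diagonal choice, we may discard $o(N_j)$ initial iterates and assume that $\rho(x_k^{(j)},F)\le\epsilon_j$ for all $k$, where $\delta_j\le\epsilon_j\to0$. Thus $\mu$ is concentrated on $F$. We omit the index $j$.

Put $\alpha_k=\bar y_k-\bar x_k$. By (3), and by (4) applied to vectors $z-z'$ forming a basis of $V$,
$$\|\alpha_k\|\le2\epsilon,\qquad\sum_{k<N}\mathbb E\|\alpha_k\|\le C(1+N\delta^2).\tag{14}$$
Consequently the vector measures
$$H\longmapsto\frac2{N\delta^2}\sum_{k<N}\mathbb E[\alpha_k\mathbf 1_H(\bar x_k)]$$
have bounded total variation. Along a subsequence they converge weakly to a measure $J$ supported on $F$.

For $\psi\in C^\infty(\mathbb R^d)$, Taylor's formula and $\|y_k-\bar x_k\|\le3\epsilon$ give
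$$\mathbb E\psi(x_{k+1})-\mathbb E\psi(y_k)=\tfrac12\delta^2\,\mathbb E\Delta\psi(\bar x_k)+O(\epsilon\delta^2).$$
Summing and using $N\delta^2\to\infty$, we obtain
$$\frac2{N\delta^2}\sum_{k<N}\mathbb E[\psi(x_k)-\psi(y_k)]\longrightarrow\int\Delta\psi\,d\mu.\tag{15}$$

First take $\psi(x)=f(\bar x)$. Then
$$\psi(x_k)-\psi(y_k)=-\langle\nabla f(\bar x_k),\alpha_k\rangle+O(\epsilon\|\alpha_k\|),$$
so (14) and (15) imply (8).

Next take $\psi(x)=g(\bar x)\|x^\perp\|^2$, where $g\ge0$ is smooth. On $F$ we have $\Delta\psi=2mg$. For $z\in F$, the first inequality in (3) gives
$$\|x_k^\perp\|^2-\|y_k^\perp\|^2\ge\|\bar y_k-z\|^2-\|\bar x_k-z\|^2\ge2\langle\bar x_k-z,\alpha_k\rangle.$$
Since $\|y_k^\perp\|\le\epsilon$, it follows that
$$\psi(x_k)-\psi(y_k)\ge2g(\bar x_k)\langle\bar x_k-z,\alpha_k\rangle-C\epsilon^2\|\alpha_k\|.$$
By (14) and (15), $\int g\,\langle x-z,dJ\rangle\le m\int g\,d\mu$. This is (9). □

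## 5. The third result

**Theorem 5.1.** *Let $F$ and the error law be as in (E). There are closed half-spaces $C_i$ with $\bigcap_iC_i=F$ and numbers $a_p>0$ such that the system with $P_i=\Pi_{C_i}$, $s_p=1$ and $k_p=p$ has every $\mu\in\mathcal L(F)$ as a limit distribution. The strings used depend on $\delta$ and on the current iterate, and their lengths are not restricted.*

**Proof.** Let $(e_i,c_i)$ be a dense sequence in $S^{d-1}\times[0,\infty)$, and put
$$C_i=\{x:\langle x,e_i\rangle\le\max_{z\in F}\langle z,e_i\rangle+c_i+1/i\}.$$
Then $C_i\supset F+B(0,1/i)$. Every closed half-space containing $F$ is a limit of half-spaces $C_i$, so $\bigcap_iC_i=F$.

*Step 1: smoothing.* Let $(\mu,J)$ satisfy (8) and (9), and let $\kappa\in(0,1)$. Take a smooth probability density $\varphi$ on $V$ supported in $B(0,\kappa r)$. If $z\in(1-\kappa)F$ and $\varphi(x-x')\ne0$, then $z+x'-x\in F$. Applying (9) at $x'$ with this point gives
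$$\langle x-z,(J*\varphi)(x)\rangle\le m(\mu*\varphi)(x).$$
Define
$$\sigma_1(x)=(1-\kappa)^n(\mu*\varphi)((1-\kappa)x),\qquad J_1(x)=(1-\kappa)^{n+1}(J*\varphi)((1-\kappa)x).$$
These smooth densities satisfy (8) and (9), now as relations on $V$. They are supported in $\frac{1+\kappa}{1-\kappa}F$.

Choose a convex body $G\subset\frac{1+2\kappa}{1-\kappa}F$ in $V$ with smooth boundary, containing $\frac{1+\kappa}{1-\kappa}F$ in its interior. Put
$$\sigma=(1-\kappa)\sigma_1+\frac{\kappa}{\operatorname{vol}(G)},\qquad b=\frac{(1-\kappa)J_1}{\sigma},\qquad\mathcal Df=\Delta f+\langle b,\nabla f\rangle.$$
The field $b$ is smooth, has compact support and satisfies
$$\langle x-z,b(x)\rangle\le m\qquad(x\in V,\ z\in F).\tag{16}$$
The probability measures $\mathbf 1_G\sigma\,dx$ converge to $\mu$ as $\kappa\to0$. By (8) and the divergence theorem, $\int_G(\mathcal Df)\sigma\,dx=0$ whenever $f$ has zero normal derivative on $\partial G$.

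With this boundary condition, $\mathcal D$ is a Fredholm operator of index zero between the usual Hölder spaces [7, Section 6.7]. Its kernel consists of the constants, by the strong maximum principle and Hopf's lemma. Its range therefore has codimension one and equals the annihilator of $\sigma$. By elliptic regularity, for each smooth $g$ there is $f$, smooth up to the boundary, such that
$$\mathcal Df=g-\int_Gg\sigma\,dx\ \text{ on }G,\qquad\partial_\nu f=0\ \text{ on }\partial G.\tag{17}$$
We extend $f$ smoothly to $V$.

*Step 2: the strings.* For $x\in\mathbb R^d$, put $\beta=b(\bar x)/m$ and
$$\Psi(x)=\bar x+\frac{\|x^\perp\|^2}{1+\sqrt{1+\|\beta\|^2\|x^\perp\|^2}}\,\beta,\qquad\Theta(x)=\Pi_G(\Psi(x)).$$
We claim that
$$\inf_t\|P[t](x)-\Theta(x)\|=0.\tag{18}$$
The projection on a half-space depends continuously on the point and the half-space. We may therefore use arbitrary half-spaces containing $F$. One such projection takes $\Psi(x)$ to $\Theta(x)$. If $\beta=0$ or $x^\perp=0$, one such projection takes $x$ to $\Psi(x)=\bar x$.

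Otherwise we adapt the rotating rays of [4, Example 4.1] and [10, Section 2.1]. Put
$$e=\beta/\|\beta\|,\qquad e'=x^\perp/\|x^\perp\|,\qquad c=\bar x-\beta/\|\beta\|^2.$$
Then $x=c+\varrho(\cos\theta_0\,e+\sin\theta_0\,e')$, where $\varrho^2=\|\beta\|^{-2}+\|x^\perp\|^2$ and $0<\theta_0<\pi/2$. By (16), $\langle z-c,e\rangle\ge0$ on $F$. Hence the half-spaces
$$\{v:\langle v-c,\cos\theta\,e'-\sin\theta\,e\rangle\le0\},\qquad0\le\theta\le\theta_0,$$
contain $F$. Successive projections on them, with $\theta=\theta_0(1-i/l)$ for $i=1,\dots,l$, take $x$ to $c+\varrho\cos^l(\theta_0/l)\,e$. As $l\to\infty$, this point tends to $c+\varrho e=\Psi(x)$. This proves (18).

*Step 3: time averages.* We use the Poisson equation (17) in the manner of [11]. Let $\delta\le1$, and consider adapted sequences with
$$x_0=0,\qquad\|y_k-\Theta(x_k)\|\le\delta^3,\qquad x_{k+1}=y_k+\delta\xi_{k+1}.\tag{19}$$
Put $v_k=\Psi(x_k)$ and $u_k=\Pi_G(v_k)$. Then $\|x_k-u_k\|$ and $\|v_k-u_k\|$ are $O(\delta)$, and
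$$v_{k+1}=u_k+\delta\bar\xi_{k+1}+\frac{\delta^2}{2m}\|\xi_{k+1}^\perp\|^2\,b(u_k)+O(\delta^3).$$
Since $\mathbb E\|\xi_1^\perp\|^2=m$, every smooth $f$ satisfies
$$\mathbb Ef(v_{k+1})-\mathbb Ef(u_k)=\tfrac12\delta^2\,\mathbb E\mathcal Df(u_k)+O(\delta^3).\tag{20}$$

The inclusion $B(0,r)\cap V\subset G$ implies $\|v_k\|^2-\|u_k\|^2\ge2r\|v_k-u_k\|$. Together with (20) for $f=\|\cdot\|^2$, this gives
$$\sum_{k=1}^N\mathbb E\|v_k-u_k\|\le C(1+N\delta^2).$$
Now let $f$ solve (17). If $v_k\ne u_k$, then $v_k-u_k$ is normal to $\partial G$ at $u_k$. Hence
$$|f(v_k)-f(u_k)|\le C\|v_k-u_k\|^2\le C'\delta\|v_k-u_k\|.$$
Summing (20), we conclude that for each $g\in C^\infty(\mathbb R^d)$,
$$\Big|\frac1N\sum_{k<N}\mathbb Eg(x_k)-\int_Gg\sigma\,dx\Big|\le C_g\Big(\delta+\frac1{N\delta^2}\Big).\tag{21}$$
The constant $C_g$ does not depend on $\delta$, $N$ or the sequences in (19).

*Step 4: the weights.* Choose $\mu_j\in\mathcal L(F)$ so that every element of $\mathcal L(F)$ is the limit of a subsequence. Apply Steps 1 and 2 to $\mu_j$, obtaining $G_j,\sigma_j,\Theta_j$ with
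$$G_j\subset F+B(0,1/(2j)),\qquad W(\mathbf 1_{G_j}\sigma_j\,dx,\mu_j)\le1/j.$$
Enumerate the monomials on $\mathbb R^d$. Choose $\delta_j\le1/j$ so that $R\delta_j+\delta_j^3\le1/(2j)$, and so that the constants in (21) for the $j$th construction satisfy $C_g\delta_j\le1/j$ for the first $j$ monomials. Put
$$a_p=2^{-p-2}\min_{j\le p}\delta_j^3.$$

Fix $j$. We construct a $\delta_j$-trajectory starting at $0$ and satisfying $\rho(x_k,F)\le1/j$. Given $x_k$, let $t$ be the first string, in a fixed enumeration, with $\|P[t](x_k)-\Theta_j(x_k)\|<\delta_j^3/2$. It exists by (18) and is a Borel function of $x_k$. Give weight $a_p$ to the string $(p,t)$ for $1\le p\le k$, and the remaining weight to $t$. Then (2) holds with $s_p=1$ and $k_p=p$.

For $p\le j$ we have $x_k\in C_p$, so the strings $(p,t)$ and $t$ have the same endpoint. Moreover, all endpoints lie in $B(\Pi_F(x_k),1)$. Therefore
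$$\|y_k-\Theta_j(x_k)\|\le\delta_j^3/2+2\sum_{p>j}a_p\le\delta_j^3.$$
This gives (19) and $\rho(x_{k+1},F)\le1/j$, so the construction continues.

Take any $N_j\ge\delta_j^{-3}$. By (21), the first $j$ moments of the averaged law differ from those of $\mathbf 1_{G_j}\sigma_j\,dx$ by at most $2/j$. All these measures are supported in one compact set. Hence the averaged laws converge to $\mu$ along every subsequence for which $\mu_j\to\mu$. □

## 6. The fourth result

**Theorem 6.1.** *Let $F$ and the error law be as in (E).*

*(a) Every $\mu\in\mathcal L(F)$ is absolutely continuous on $V$ and has support $F$. If $z,z'\in F$ are distinct and $e=(z-z')/\|z-z'\|$, then the image of $\mu$ under $\langle\cdot,e\rangle$ has density at most $d/\|z-z'\|$.*

*(b) If $F$ is a unit segment, identified with $[0,1]$, then $\mathcal L(F)$ consists exactly of the probability densities satisfying (1). In particular, the density $d\,s^{d-1}$ shows that the constant in (a) is sharp.*

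*(c) Let $g:F\to[0,\infty)$ be continuous, concave and not identically zero. The probability measure with density proportional to $g^m$ is a limit distribution of a system of projections on convex bodies. It is obtained with strings of length one and nonrandom weights that do not depend on $\delta$.*

**Proof.** (a) Equation (8) says that $\Delta\mu=\operatorname{div}J$ in the sense of distributions on $V$. Both measures have compact support. Thus $\mu=\sum_i\partial_iK*J_i$, where $K$ is the fundamental solution of the Laplacian and $J_i$ are the components of $J$. Since $\nabla K$ is locally integrable, $\mu$ is absolutely continuous.

In this paragraph, balls and interiors are relative to $V$. Suppose that $\mu(B(x_0,r_1))=0$ and $B(x_0,r_2)\subset\operatorname{int}F$, where $0<r_1<r_2$. By (9), $|J|\le C\mu$ on the larger ball. For large $l$, the $C^2$ function $f=(r_2^2-\|x-x_0\|^2)_+^l$ satisfies
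$$\Delta f-C\|\nabla f\|>0\qquad\text{for }r_1\le\|x-x_0\|<r_2.$$
By (8), $\mu$ vanishes on this annulus too. Hence $\operatorname{int}F\setminus\operatorname{supp}\mu$ is both open and closed in $\operatorname{int}F$. It is not all of $\operatorname{int}F$, by absolute continuity, so it is empty.

For the density bound, consider the nonnegative measures $\nu_z=m\mu-\langle x-z,J\rangle$. Equation (8) with $f=\|x-z\|^2/2$ shows that each has mass $m+n=d$. Also $\langle z-z',J\rangle=\nu_z-\nu_{z'}$. Let $\chi\ge0$ be a smooth function on $\mathbb R$ with compact support, and let $\phi'(s)=\int_{-\infty}^s\chi$. Then (8), applied to $\phi(\langle x,e\rangle)$, gives
$$\int\chi(\langle x,e\rangle)\,d\mu=\frac1{\|z-z'\|}\int\phi'(\langle x,e\rangle)\,d(\nu_{z'}-\nu_z)\le\frac d{\|z-z'\|}\int\chi.$$

(b) On the line, (8) and compactness of the supports mean that $\mu'=J$. Equivalently, $\mu$ has a density $\sigma$ of bounded variation, vanishing outside $[0,1]$, and $J=\sigma'$. Condition (9) is affine in $z$, so it reduces to the two inequalities between measures
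$$s\,\sigma'\le m\sigma,\qquad(s-1)\sigma'\le m\sigma.$$
On $(0,1)$ these are equivalent to (1), since $m=d-1$. They hold automatically for the atoms of $\sigma'$ at $0$ and $1$, which are $\sigma(0+)$ and $-\sigma(1-)$.

Conversely, a density satisfying (1) has bounded variation. Indeed, on each of $(0,\frac12]$ and $[\frac12,1)$ it is a polynomial times a bounded monotone function.

(c) The convex bodies
$$C_p=\{x:\bar x\in F,\ \|x^\perp\|\le g(\bar x)/p\}$$
decrease to $F$. By Fubini's theorem, their uniform distributions converge to the required measure. Let $P_p=\Pi_{C_p}$ and $x_0=0$. At step $k$, give weight $a_p$ to $(p)$ for $2\le p\le k$, and the remaining weight to $(1)$. We take $a_1=1/2$ and choose $a_p\in(0,2^{-p}]$ inductively.

Suppose that $a_1,\dots,a_j$ have been chosen. Replace $P_p$ by $P_1$ for all $p>j$. The modified system has solution set $C_j$, and its trajectory does not depend on the later weights. By Theorem 3.1(a) and (c), there are $\delta_j\le1/j$ and $N_j\ge j\delta_j^{-2}$ for which its averaged law is within $W$-distance $1/j$ of the uniform distribution on $C_j$.

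All the projections are nonexpansive and take values in $C_1$. Up to time $N_j$, the original and modified trajectories with the same errors therefore differ by at most
$$N_j\operatorname{diam}(C_1)\sum_{p>j}a_p.$$
This is at most $1/j$ if we require $a_p\le2^{-p}/(jN_j\operatorname{diam}C_1)$ for $p>j$. Each $a_p$ is subject to only finitely many such requirements, so the induction continues. The averaged laws of the original system then converge to the required measure. □
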